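\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\cA{{\mathcal A}}
\def\cN{{\mathcal N}}
\def\cS{{\mathcal S}}
\def\sC{{\mathsf C}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}

\title{Computational complexity of cluster size distributions\\ of Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster size distribution of a stationary Gaussian field on $\Z^d$, $d\ge2$, is a sum of Gaussian integrals over exponentially many shapes. We ask whether it can be computed efficiently. Fix any threshold $u$ at which Gaussian white noise is strictly subcritical. When the covariance is part of the input, we prove that it is NP-hard to approximate the root or peak probability of cluster size $k$, or the corresponding tail probability, within a factor $\exp(k^{1-\eta})$, for every $\eta\in(0,1)$. This holds for nonnegative correlation functions of finite but unbounded range whose total off-diagonal mass is at most a constant, which is $O(u^{-2})$ for large $u$. In the opposite direction, suppose that the correlation function satisfies $(1+u^2)|\Gamma(x)|\le\theta^{|x|}$ for $x\ne0$, with $\theta$ sufficiently small. We then estimate the same probabilities with relative error $\eps$ in randomized time polynomial in $k$, $|u|$ and $1/\eps$, uniformly over subcritical thresholds bounded away from the critical one. The first result comes from a sharp tail estimate in which the clique number of a graph appears. The second comes from a logarithmic bound on the contact between the branches of a large cluster in a dependent field.
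\end{abstract}

\section{Introduction}

Thresholding is a basic way of reading spatial data. Under a null hypothesis, a gridded statistical map is often modeled as a stationary Gaussian field $X=\{X_t:t\in\Z^d\}$, and one examines the connected components, or clusters, of
\[
E_u=\{t\in\Z^d:X_t>u\}.
\]
In spatial extent inference a cluster is judged by its number of sites \cite{Friston}. The $p$-value of a large cluster is then a very small probability, which has to be known to relative accuracy.

Cheng and Ginos \cite{CG} gave exact formulas for two cluster size laws: the root law, which counts every cluster once, and the peak law, which counts it once for each local maximum. They evaluate these laws by enumerating shapes or by simulating the field. The number of shapes grows exponentially with the size $k$. So does the number of simulations needed to see one cluster of size $k$, whenever the tail is exponential. This raises the question of whether the exponential cost belongs to these two methods or to the problem.

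Asymptotic approximations are available for high clusters of smooth fields \cite{CHS} and for long connections in strongly correlated fields \cite{MS}. Adler, Blanchet and Liu \cite{ABL} constructed provably efficient estimators for Gaussian excursions that are rare because they are high. The events considered here are rare because they are large. For independent percolation and lattice animals, population methods reach very small probabilities in practice \cite{Grassberger,HG}. On the negative side, sampling connected subgraphs of a given size is hard when an arbitrary graph is supplied as input \cite{RS}. That result does not apply to a fixed lattice with translation invariant weights. We know of no earlier hardness theorem, and no polynomial time guarantee, for the cluster size laws of correlated stationary Gaussian fields in dimension $d\ge2$.

Let $u_*$ be the critical threshold of Gaussian white noise, and let $\Gamma$ be the covariance function of a centered field of unit variance. We prove the following for every $d\ge2$.
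\begin{enumerate}[label=(\roman*)]
\item At every fixed $u>u_*$, with $\Gamma$ and $k$ as input, the root and peak probabilities and their tails are NP-hard to approximate within a factor $\exp(k^{1-\eta})$ (Theorem~\ref{thm:hard}). The hard fields have nonnegative correlations, finite range and finite clusters. Their total correlation $\sum_{x\ne0}\Gamma(x)$ is bounded by a constant of order $u^{-2}$ for large $u$, but their range grows with the instance. The high-threshold rates $I_k$ of \cite{CG} are also NP-hard to approximate (Corollary~\ref{cor:Ik}).
\item Let $u\ge u_1>u_*$ and $(1+u^2)|\Gamma(x)|\le\theta^{|x|}$ for $x\neq0$, where $\theta>0$ is a small constant depending on $u_1$ and the lattice. Then all these probabilities can be estimated with relative error $\eps$ in randomized time polynomial in $k$, $|u|$ and $1/\eps$ (Theorem~\ref{thm:easy}).
\end{enumerate}
Thus there is no general efficient method unless $\mathrm{NP}\subseteq\mathrm{BPP}$, while weak short-range correlation can be handled to any accuracy. The two classes of covariances are not complementary; see Section~\ref{sec:disc}.

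The proof of (i) uses a weak correlation of long range to make large clusters condense into dense droplets. A second component of the covariance then rewards droplets that sit at the vertices of a clique. The coarse graining is in the spirit of Lebowitz and Penrose \cite{LP}, and the clique number enters through the theorem of Motzkin and Straus \cite{MoS}. Clique problems were embedded in translation invariant graphs in \cite{CGV}.

The estimator in (ii) builds large shapes from stored samples of smaller ones. Reusing samples inside a dynamic program comes from approximate counting for automata and grammars \cite{ACJR,MdC}, and is related to divide-and-conquer sequential Monte Carlo \cite{Lindsten}. The main difficulty here is that shape probabilities do not factor, because two parts of a cluster can attract each other. To control this attraction we combine a coupling in the spirit of van den Berg and Kesten \cite{BK} with concatenation \cite{Klarner}, splitting of spanning trees \cite{Bui} and local modifications of the kind used in pattern theorems \cite{Madras}.

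Section~\ref{sec:laws} fixes notation. Section~\ref{sec:hard} treats hardness, Section~\ref{sec:mc} constructs the estimator, and Section~\ref{sec:disc} discusses the scope of the results. Longer proofs are in the Appendix.

\section{The root and peak cluster size distributions}\label{sec:laws}

Fix $d\ge2$ and either nearest-neighbor or Moore adjacency on $\Z^d$. Write $o$ for the origin, $|x|$ for the graph distance from $o$ to $x$, $\Delta$ for the vertex degree, and $\cN(D)$ for the set of sites outside $D$ that have a neighbor in $D$. Let $\cA_n$ be the family of connected sets of $n$ sites containing $o$. Each is covered by a walk of $2(n-1)$ steps from $o$, so
\[
|\cA_n|\le\beta^n,\qquad \beta:=\Delta^2 .
\]

Throughout, $X$ is a centered stationary Gaussian field with covariance function $\Gamma$ and $\Gamma(o)=1$. Let $\Psi$ be the standard normal tail function, and put $q=\Psi(u)$ and $p=1-q$. Denote by $C_u(o)$ the cluster of the origin. For finite $D$ put
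\[
w(D)=\P\bigl(X_t>u\text{ for }t\in D,\ X_t\le u\text{ for }t\in\cN(D)\bigr).
\]
Call $o$ a peak if $X_o\ge X_t$ for all its neighbors $t$. Following \cite{CG}, define
\[
w_k=\frac1k\,\P(|C_u(o)|=k)=\frac1k\sum_{D\in\cA_k}w(D),
\qquad
w_k^{\rm peak}=\P(|C_u(o)|=k,\ o\text{ is a peak}).
\]
Set $\rho_u=\sum_kw_k$ and $\rho_u^{\rm peak}=\sum_kw_k^{\rm peak}$. When all clusters are finite, the root and peak laws are $\P(S_u=k)=w_k/\rho_u$ and $\P(S_u^{\rm peak}=k)=w_k^{\rm peak}/\rho_u^{\rm peak}$. Counting the peaks in a cluster gives \cite[Section 5]{CG}
\begin{equation}\label{eq:sandwich}
w_k\le w_k^{\rm peak}\le kw_k .
\end{equation}
The quantities to be computed are
\begin{equation}\label{eq:four}
\P(S_u=k),\qquad \P(S_u\ge k),\qquad \P(S_u^{\rm peak}=k),\qquad \P(S_u^{\rm peak}\ge k).
\end{equation}
The size $k$ is always given in unary, so polynomial time means polynomial in $k$.

Let $p_c$ be the critical density of independent site percolation on the lattice, and define $u_*$ by $\Psi(u_*)=p_c$. Let $\mathbf P_q$ be site percolation of density $q$ with the origin declared open, and let $\sC$ be the cluster of the origin. For $q<p_c$ there are $C,c>0$ such that \cite{AV}
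\begin{equation}\label{eq:decay}
\mathbf P_q(|\sC|\ge n)\le Ce^{-cn},\qquad n\ge1 .
\end{equation}

\section{Hardness of approximation at a fixed threshold}\label{sec:hard}

NP-hardness refers to polynomial time Turing reductions.

\begin{theorem}[Hardness of approximation]\label{thm:hard}
For every $u>u_*$ there is $\kappa=\kappa(u)\in(0,\infty)$, with $\kappa(u)=O(u^{-2})$ as $u\to\infty$, such that the following holds. Fix $\eta\in(0,1)$ and one of the four probabilities in \eqref{eq:four}. It is NP-hard to approximate this probability within a factor $\exp(k^{1-\eta})$, given $k$ and the table of a finitely supported rational covariance function satisfying
\begin{equation}\label{eq:class}
\Gamma(o)=1,\qquad \Gamma\ge0,\qquad \sum_{x\ne o}\Gamma(x)\le2\kappa,
\end{equation}
for which all clusters above $u$ are almost surely finite.
\end{theorem}

We work with the site tail
\[
F_k=\P(|C_u(o)|\ge k).
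\]
Under \eqref{eq:class}, Slepian's inequality gives $q^k\le F_k\le1$. So $F_k$ is trivially known within a factor $e^{O(k)}$, and the proof shows that this can hardly be improved.

\subsection{Encoding a graph in a covariance function}\label{sec:encode}

Choose $h_0\in(0,1/(1+|u|)]$ with $u-2h_0>u_*$, and put $q_0=\Psi(u-2h_0)$. By \eqref{eq:decay} there is $\zeta>0$ with $\mathbf E_{q_0}e^{\zeta|\sC|}<\infty$. Choose $h_1\ge h_0$ and then a rational $\kappa$ so large that
\begin{equation}\label{eq:kappa}
-\log\Psi(u+h_0-h_1)+\frac{h_1^2}{2\kappa}\le\zeta .
\end{equation}

For large $u$ these choices can be explicit. Take $h_0=1/(1+u)$, so that $q_0\le e^2q$. Since $\mathbf P_{q_0}(|\sC|\ge n)\le\beta^nq_0^{n-1}$, we may take $\zeta=-\log(2\beta q_0)$. Put $a=5+2\log(2\beta)$ and $h_1=h_0+a/u$. For $u^2\ge a$ we have $\Psi(u-a/u)\ge qe^{a/2}$, so \eqref{eq:kappa} holds for every $\kappa\ge(a+1)^2/u^2$. This gives $\kappa(u)=O(u^{-2})$.

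In the rest of this section and in its proofs, constants may depend on $u$, $\kappa$, $\eta$ and the lattice, and $N$ is sufficiently large. Let $G$ be a graph on $\{1,\ldots,N\}$ with clique number $\omega\ge2$. Fix an integer $j_0\ge\max\{6,1/\eta\}$ and set
\[
\ell=N^{d+5},\qquad R=\ell^4,\qquad K=\ell^{j_0},\qquad k=K^d,\qquad L=NK .
\]
Put $s_i=i+4N^2i^2+16N^4i^3$ and $S=\{s_i-s_j: i,j\text{ adjacent in }G\}$. Let $H$ be the indicator of
\[
\{x\in\Z^d:\ \|x-4Lse_1\|_\infty\le L\text{ for some }s\in S\},
\]
where $e_1$ is the first basis vector. Let $\pi$ be the uniform probability on $\{-R,\ldots,R\}^d$, and define
\[
\Sigma=\kappa\,\pi*(\one_{\{o\}}+\nu H)*\pi,\qquad \nu=N^{-2}(2L+1)^{-d}.
\]
Since $\nu\|H\|_1\le1$, the Fourier transform of $\Sigma$ is nonnegative, and $\|\Sigma\|_1\le2\kappa$. Since $H(x)=0$ for $\|x\|_\infty<3L$, we have $\sigma^2:=\Sigma(o)=\kappa(2R+1)^{-d}$.

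Let $Y$ be a centered Gaussian field with covariance $\Sigma$, and let $\xi$ be independent standard white noise. The field associated with $G$ is
\[
X=(\xi+Y)/\sqrt{1+\sigma^2}.
\]
Its covariance satisfies \eqref{eq:class} and can be tabulated in time polynomial in $N$. We have $E_u=\{\xi+Y>\tilde u\}$, where $\tilde u=u\sqrt{1+\sigma^2}$ satisfies $|\tilde u-u|\le h_0$.

\begin{lemma}[Variance of positive sums]\label{lem:quad}
Put $\tau_\omega=\kappa\nu k(1-1/\omega)$. For every finitely supported $\lambda:\Z^d\to[0,\infty)$,
\begin{equation}\label{eq:quad}
\langle\lambda,\Sigma*\lambda\rangle\le\kappa\|\pi*\lambda\|_2^2+\frac{\tau_\omega}{k}\|\lambda\|_1^2,
\qquad
\langle\lambda,\Sigma*\lambda\rangle\le2\kappa\|\pi*\lambda\|_2^2 .
\end{equation}
\end{lemma}

\subsection{The cluster tail and the clique number}

A \emph{box} is a translate of $\{0,\ldots,\ell-1\}^d$ by a vector of $\ell\Z^d$. Its boundary $\partial b$ consists of its sites that have a neighbor outside it. Let $g(h,n)$ be the probability that at least $n$ sites of a box $b$ are joined to $\partial b$ by paths in $b\cap\{\xi+h>\tilde u\}$. For $\kappa'\in\{\kappa,2\kappa\}$ and $0<\tau\le\kappa N^{-2}$, define
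\begin{equation}\label{eq:rate}
r(\kappa',\tau)=\min_{h\ge h_0,\ 1\le n\le\ell^d}
\left\{-\frac1n\log g(h,n)+\frac{h^2}{2(\kappa'n\ell^{-d}+\tau)}\right\}.
\end{equation}
Here $h$ is the height of $Y$ on a droplet and $n\ell^{-d}$ is the density of the cluster there. The function $r$ depends on $N$ but not on the edges of $G$. The reduction never needs its value.

Taking $(h,n)=(h_1,\ell^d)$ and using \eqref{eq:kappa} gives the upper bound in
\begin{equation}\label{eq:rbounds}
h_0^2/(6\kappa)\le r(\kappa',\tau)\le\zeta ,
\end{equation}
and the lower bound is immediate. Hence every minimizer has $h\le C$ and $n\ge c\ell^d$. Evaluating at a minimizer for $\tau_\omega$, we also obtain
\begin{equation}\label{eq:gap}
r(\kappa,\tau_\omega)-r(\kappa,\tau_{\omega+1})
\ge\frac{h_0^2(\tau_{\omega+1}-\tau_\omega)}{8\kappa^2}\ge \frac{cN}{\ell},
\qquad 2\le\omega<N .
\end{equation}

\begin{proposition}[Tail of the encoded field]\label{prop:tail}
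For the field associated with $G$,
\[
\bigl|\log F_k+k\,r(\kappa,\tau_\omega)\bigr|\le Ck/\ell,
\qquad\text{and}\qquad F_j\le e^{-cj}\quad\text{for all }j\ge k .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Proposition~\ref{prop:tail}, all clusters are finite and $F_k\ge e^{-Ck}$. Hence there is a constant integer $C_1$ with
\[
F_k/2\le\sum_{j=k}^{C_1k}jw_j\le F_k .
\]
Moreover $1\ge\rho_u^{\rm peak}\ge\rho_u\ge(q-F_k)/k\ge q/(2k)$. By \eqref{eq:sandwich}, $F_k$ is therefore within a factor $Ck$ of either tail in \eqref{eq:four}, and of the sum of either mass function over $k\le j\le C_1k$. An approximation oracle thus determines $\log F_k$ up to an error $Ck^{1-\eta}\le Ck/\ell$.

Deciding whether $\omega(G)\ge t$, for $3\le t\le N$, is NP-complete \cite{Karp}. Let $G'$ be a complete graph on $t$ vertices together with $N-t$ isolated vertices. By Proposition~\ref{prop:tail} and \eqref{eq:gap}, the difference $\log F_k(G')-\log F_k(G)$ is at most $Ck/\ell$ if $\omega(G)\ge t$, and at least $cNk/\ell$ otherwise. Comparing its estimate with $\sqrt N\,k/\ell$ decides between the two cases.
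\end{proof}

\subsection{High-threshold rates}

Cheng and Ginos \cite[Section 5]{CG} show, for nondegenerate fields with finite clusters at high thresholds, that $-u^{-2}\log w_k\to I_k$ as $u\to\infty$, where
\[
I_k=\min_{D\in\cA_k}\ \min\Bigl\{\tfrac12z^\top\Gamma_{D\cup\cN(D)}^{-1}z:\ z\ge1\text{ on }D,\ z\le1\text{ on }\cN(D)\Bigr\}.
\]
Here $\Gamma_V$ is the covariance matrix on $V$. The inner problem is convex. The outer minimum is intractable.

\begin{corollary}[Hardness of the Gaussian rate]\label{cor:Ik}
Fix any rational $\kappa>0$ and $\eta\in(0,1)$. It is NP-hard to compute $I_k$ within additive error $k^{1-\eta}$, given $k$ and a finitely supported, rational, strictly positive definite $\Gamma$ satisfying \eqref{eq:class}.
\end{corollary}

\section{Monte Carlo estimation under short-range dependence}\label{sec:mc}

\begin{assumption}[Weak short-range correlation]\label{ass:weak}
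$(1+u^2)|\Gamma(x)|\le\theta^{|x|}$ for every $x\ne o$.
\end{assumption}

In this section, running time counts arithmetic operations, random draws, and evaluations of $\Gamma$ and of elementary functions.

\begin{theorem}[Polynomial time estimation]\label{thm:easy}
For every $u_1>u_*$ there are $\theta>0$ and $C<\infty$, depending only on $u_1$ and the lattice, with the following property. If $u\ge u_1$ and Assumption~\ref{ass:weak} holds, then all clusters are almost surely finite. Moreover, for $k\ge1$ and $0<\eps\le1/2$, a randomized algorithm running in time $(k(1+|u|)/\eps)^C$ estimates each probability in \eqref{eq:four} with relative error at most $\eps$, with probability at least $1-\eps$.
\end{theorem}

\begin{example}[Squared-exponential covariance]\label{ex:se}
Let $\Gamma(x)=e^{-a\|x\|_2^2}$. Since $\|x\|_2^2\ge|x|$ on $\Z^d$, Assumption~\ref{ass:weak} holds whenever $a\ge\log(1+u^2)+\log(1/\theta)$.
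\end{example}

In this section and its proofs, constants depend only on $u_1$ and the lattice.

\subsection{Shape probabilities and contact between branches}

For finite $D$, define $U(D)$, the reduced weight $W(D)$ and its total $Z_n$ by
\[
w(D)=q^{|D|}p^{|\cN(D)|}e^{U(D)},\qquad W(D)=q^{-|D|}w(D),\qquad
Z_n=\sum_{D\in\cA_n}W(D)=q^{-n}nw_n .
\]
Write $\nabla_xU(D)=U(D\cup\{x\})-U(D\setminus\{x\})$.

\begin{lemma}[Locality of shape probabilities]\label{lem:gauss}
For each $\delta\in(0,1)$ there is $\theta>0$ such that, if $u\ge u_1$ and Assumption~\ref{ass:weak} holds, then all clusters are almost surely finite and
\begin{equation}\label{eq:local}
|\nabla_xU|\le\delta,\qquad |\nabla_x\nabla_yU|\le\delta^{|x-y|}\quad(x\ne y).
\end{equation}
\end{lemma}

Fix an ordering of the $\Delta$ lattice directions. Depth-first search of $D\in\cA_n$ from $o$, using this ordering, gives a spanning tree and lists the sites as $v_1=o,v_2,\ldots,v_n$ in order of discovery. The \emph{branch} $D_j$ consists of $v_j$ and its descendants. For a parameter $\gamma\in(0,1/2]$, define the \emph{contact} between nonempty finite sets by
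\[
J(A,B)=\sum_{y\in B}\gamma^{\operatorname{dist}(y,A)} .
\]
It is increasing in both sets and subadditive in $A$.

\begin{proposition}[Contact between branches]\label{prop:contact}
There are $\gamma,\delta,\alpha,c,C>0$ such that, if $u\ge u_1$ and \eqref{eq:local} holds, then
\begin{align}
|\log W(A\cup B)-\log W(A)-\log W(B)|&\le CJ(A,B), && A\cap B=\varnothing,\label{eq:factor}\\
q^iZ_{n+i}&\le(2n)^Ce^{-ci}Z_n, && n\ge1,\ i\ge0,\label{eq:ratio}\\
Z_aZ_b&\le(a+b)^CZ_{a+b-1}, && a,b\ge1,\label{eq:super}\\
\sum_{D\in\cA_n}W(D)\,e^{\alpha J(D_j,D\setminus D_j)}&\le n^CZ_n, && 2\le j\le n.\label{eq:moment}
\end{align}
\end{proposition}

The main assertion is \eqref{eq:moment}. It says that, given $|C_u(o)|=n$, with high probability every branch has contact $O(\log n)$ with the rest of the cluster. By \eqref{eq:factor}, cutting off a branch then changes the weight by only a polynomial factor.

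\subsection{A recursive estimator}

Let $D\in\cA_n$ and $1\le j<n$, and let $v_i$ be the parent of $v_{j+1}$. Define $A$ by letting $v_i+A$ consist of $v_i$ and the branches at $v_{j+1}$ and at all later children of $v_i$. Let $B$ consist of $v_i$ and the remaining sites. We call $(A,B,i)$ the $j$th \emph{split} of $D$. Note that $|A|+|B|=n+1$ and $v_1,\ldots,v_j\in B$.

The search trees of $A$ and $B$ are the restrictions of the search tree of $D$, up to translation. Indeed, the search of $D$ examines no site of $D\setminus B$ before it discovers $v_{j+1}$. From then until it backtracks from $v_i$, it discovers exactly the sites of $D\setminus B$, and any other site of $D$ that it examines has already been discovered. Afterwards it skips $D\setminus B$.

Let $\widetilde W\ge0$ be a weight on $\cA_1\cup\cdots\cup\cA_k$, with totals $\widetilde Z_n>0$. We construct a sparse random function $\phi$ that acts as a substitute for the constant $1$. Put $\phi(\{o\})=1$. For $n=2,\ldots,k$, proceed as follows.
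\begin{enumerate}[label=(\roman*)]
\item For $D\in\cA_n$ put $\psi(D)=\phi(D_2-v_2)\,\phi(D\setminus D_2)$, and let $\widehat Z_n=\sum_{\cA_n}\widetilde W\psi$.
\item Draw $M$ independent shapes from the law $\widetilde W\psi/\widehat Z_n$ on $\cA_n$. If $\widehat Z_n=0$, draw none.
\item For a shape $D$ drawn $M_D\ge1$ times, put $\phi(D)=\widehat Z_nM_D/(M\widetilde W(D))$. Put $\phi=0$ on the rest of $\cA_n$.
\end{enumerate}
At stage $n$, the support of $\psi$ has at most $n\Delta M^2$ elements. They are listed by trying all pairs of stored shapes and all directions $v_2$. The cost is therefore polynomial in $k$ and $M$, counting an evaluation of $\widetilde W$ as one step.

\begin{proposition}[Accuracy of the recursion]\label{prop:rec}
Let $k\ge2$, $0<\eps\le1/2$ and $\Lambda\ge1$. Suppose that $\widetilde W(D)\le\Lambda\widetilde W(A)\widetilde W(B)$ for every split, and that $\widetilde Z_a\widetilde Z_b\le\Lambda\widetilde Z_{a+b-1}$ whenever $a+b-1\le k$. If
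\[
M\ge 8k^6\Lambda^4\eps^{-2}\log(8k^3\beta^k/\eps),
\]
then for each fixed function $f$ from shapes to $[0,1]$, with probability at least $1-\eps$,
\[
\Bigl|\sum_{\cA_k}\widetilde W\psi f-\sum_{\cA_k}\widetilde Wf\Bigr|\le\eps\widetilde Z_k .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Take $\delta$ from Proposition~\ref{prop:contact} and $\theta\le1/(4\Delta)$ from Lemma~\ref{lem:gauss}. Let $f(D)$ be the conditional probability that $o$ is a peak given $C_u(o)=D$. Then
\[
w_k=q^kZ_k/k,\qquad w_k^{\rm peak}=q^k\sum_{\cA_k}Wf .
\]

For $|D|\le k$, both $w(D)$ and $w(D)f(D)$ are Gaussian measures of polyhedra of dimension at most $(\Delta+1)k$. The covariance matrices have eigenvalues in $[1/2,2]$. Both polyhedra contain the unit ball about the point equal to $u+5$ at $o$, to $u+2$ on the rest of $D$, and to $u-2$ on $\cN(D)$. Log-concave integration \cite{AK,LV} evaluates such a measure with relative error $\eps$ and failure probability $\eps'$ in time polynomial in $k$, $|u|$, $1/\eps$ and $\log(1/\eps')$.

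Assign to every shape of size at most $k$ independent evaluations $W'$ of $W$ and $f'\le1$ of $f$, with $\eps'=\eps\beta^{-k}$. They are computed only when needed and are then stored. With probability $1-O(\eps)$, all of them have relative error at most $\eps$. Condition on values with this property.

Call $D$ \emph{thin} if $J(D_j,D\setminus D_j)\le J_0$ for all $2\le j\le|D|$. By \eqref{eq:moment} and a union bound, we can choose $J_0=C\log(k/\eps)$ so that shapes that are not thin carry at most a fraction $\eps$ of $Z_n$, for every $n\le k$. Let $\widetilde W=W'$ on thin shapes and $\widetilde W=0$ elsewhere.

Both parts of a split of a thin shape are thin, because their search trees are restrictions and $J$ is increasing. The set $D\setminus B$ is a union of at most $\Delta$ branches, so $J(D\setminus B,B)\le\Delta J_0$. Adding the site $v_i$ to it changes its weight by a bounded factor. Thus \eqref{eq:factor} and \eqref{eq:super} give the hypotheses of Proposition~\ref{prop:rec} with $\Lambda=(k/\eps)^C$.

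We obtain estimates of $Z_k$ and $\sum Wf$ with error $O(\eps Z_k)$, with probability $1-O(\eps)$. (For $k=1$ the integration alone suffices.) Since $\sum Wf\ge Z_k/k$ by \eqref{eq:sandwich}, replacing $\eps$ by $c\eps/k$ gives $w_k$ and $w_k^{\rm peak}$ with relative error $\eps$.

Finally, \eqref{eq:sandwich} and \eqref{eq:ratio} show that the sums $\sum_{j\ge k}w_j$ and $\sum_{j\ge k}w_j^{\rm peak}$ can be cut after $C\log(k/\eps)$ terms with relative error $\eps$. The case $k=1$ gives the normalizers. Reducing $\eps$ by a further polynomial factor and taking ratios completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

For the fields in both theorems, the probability of each individual shape is an integral of a log-concave function. The difficulty lies in the sum over shapes. In Theorem~\ref{thm:hard}, no correlation between distinct sites exceeds $\sigma^2$, which tends to zero with the size of the instance. On any fixed window these fields converge to white noise. Conditioning on a large cluster nevertheless turns their small correlations into a global optimization problem.

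Both theorems involve correlations of total order $u^{-2}$ at high thresholds, but we have not located a sharp boundary. The hard class differs from the tractable one in its range as well as in the constant. We do not know whether some single covariance of finite range is hard at a fixed threshold.

The constant $\theta$ is small and has not been computed. In particular, we do not claim that Example~\ref{ex:se} covers the value $a=1$ used in the simulations of \cite{CG}. Strong attraction is expected to make clusters collapse \cite{HG}, in which case \eqref{eq:moment} should fail and another method would be needed. Finally, the polynomial in Theorem~\ref{thm:easy} has high degree, and we have not tested the estimator numerically.

\appendix
\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Proof of Lemma~\ref{lem:quad}}

The expansion of $s_a+s_b+s_c$ in base $4N^2$ determines the first three power sums of $a,b,c$, and hence the multiset $\{a,b,c\}$. In particular, a nonzero difference $s_a-s_b$ determines $(a,b)$.

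Consider the graph on $\Z$ in which two integers are adjacent when their difference lies in $S$. Take a clique containing $0$, and write its other elements as $s_{a_i}-s_{b_i}$ with $a_i,b_i$ adjacent in $G$. The difference of two of them equals some $s_e-s_f$, so
\[
\{a_i,b_j,f\}=\{b_i,a_j,e\}
\]
as multisets. If $a_i\ne a_j$, then $a_i=e$, and hence $b_j=b_i$. Thus any two of the pairs $(a_i,b_i)$ agree in one coordinate. It follows that all of them agree in the same coordinate. If they share $b$, then $b$ and the $a_i$ form a clique of $G$, because $s_{a_i}-s_{a_j}\in S$. The other case is symmetric. So this graph has clique number at most $\omega$.

Now join $x,y\in\Z^d$ when $H(x-y)=1$. This graph has no loops. For a clique $x_0,\ldots,x_m$, choose $s_{ij}\in S$ with $\|x_i-x_j-4Ls_{ij}e_1\|_\infty\le L$. For distinct $i,j\ge1$ we get $4L|s_{ij}-s_{i0}+s_{j0}|\le3L$, so $s_{ij}=s_{i0}-s_{j0}$. Hence $0,s_{10},\ldots,s_{m0}$ is a clique of the graph on $\Z$, and $m+1\le\omega$.

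The theorem of Motzkin and Straus \cite{MoS} states that the adjacency form of a finite graph with clique number at most $\omega$ is at most $(1-1/\omega)\|\mu\|_1^2$ on nonnegative vectors $\mu$. Applying it to $\mu=\pi*\lambda$ gives the first inequality in \eqref{eq:quad}. The second follows from $\nu\|H\|_1\le1$. \qed

\subsection*{Proof of Proposition~\ref{prop:tail}}

\emph{Upper bounds.} Let $j\ge k$, and let $\kappa',\tau$ be as in \eqref{eq:rate}. Suppose that
\begin{equation}\label{eq:hyp}
\langle\lambda,\Sigma*\lambda\rangle\le\kappa'\|\pi*\lambda\|_2^2+(\tau/j)\|\lambda\|_1^2\qquad\text{for all finitely supported }\lambda\ge0 .
\end{equation}
With $r=r(\kappa',\tau)$, we prove that
\begin{equation}\label{eq:upper}
\log F_j\le-jr+Cj/\ell .
\end{equation}
By Lemma~\ref{lem:quad}, this applies with $(\kappa',\tau,j)=(\kappa,\tau_\omega,k)$. It also applies with $\kappa'=2\kappa$ and every $j\ge k$. In view of \eqref{eq:rbounds}, both upper bounds of the proposition follow.

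If $|C_u(o)|\ge j$, then $E_u$ contains some $D\in\cA_j$. A walk with at most $2j$ sites covers $D$, and any $\ell$ consecutive sites of the walk meet at most $2^d$ boxes. So the family $\cS$ of boxes meeting $D$ has at most $Cj/\ell$ members. It is connected and contains the box of the origin, so there are at most $e^{Cj/\ell}$ possible families. Fix one, and let $\mathcal E$ be the event that $E_u$ contains some $D\in\cA_j$ whose family is $\cS$.

\emph{Step 1: the cost of raising $Y$.} Define $\Theta\ge0$ by
\[
\Theta^2=\min\Bigl\{\frac{js^2}{\tau}+\frac{\ell^d}{\kappa'}\sum_{b\in\cS}y_b^2:\ Y_x\le s+y_b\text{ for all }x\in b,\ b\in\cS\Bigr\}.
\]
For $\lambda\ge0$ supported on these boxes, write $\lambda(b)=\sum_{x\in b}\lambda_x$. By the Kuhn--Tucker conditions, the minimizer has the form $s=(\tau/j)\|\lambda\|_1$, $y_b=\kappa'\ell^{-d}\lambda(b)$ for such a $\lambda$. In particular $s,y_b\ge0$. By duality,
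\[
\Theta=\sup\Bigl\{\langle\lambda,Y\rangle:\ \lambda\ge0,\ \frac\tau j\|\lambda\|_1^2+\frac{\kappa'}{\ell^d}\sum_b\lambda(b)^2\le1\Bigr\}.
\]
Let $\bar\lambda$ be obtained by averaging $\lambda$ over each box, and let $\pi'$ be uniform on $\{-R-\ell,\ldots,R+\ell\}^d$. Then $\pi*\lambda\le(1+\ell/R)^d\,\pi'*\bar\lambda$ pointwise, so
\[
\|\pi*\lambda\|_2^2\le(1+\ell/R)^{2d}\,\ell^{-d}\sum_b\lambda(b)^2 .
\]
By \eqref{eq:hyp}, $\Theta$ is therefore a supremum of centered Gaussian variables of variance at most $1+C/\ell$. The choice $s=0$, $y_b=\max_b|Y|$ gives $\E\Theta^2\le\ell^{2d}j\sigma^2/\kappa\le j\ell^{-2d}$. The Borell--TIS inequality \cite{AT} now yields
\begin{equation}\label{eq:borell}
\P(\Theta^2/2\ge t)\le\exp(-t+Cj/\ell),\qquad 0\le t\le\zeta j .
\end{equation}

\emph{Step 2: conditioning on $Y$.} Suppose that $\Theta^2/2\le jr$, and let $s,(y_b)$ be the minimizer. Then $s\le\sqrt{2\tau\zeta}\le h_0/2$. Call $b\in\cS$ hot if $s+y_b\ge h_0$, and cold otherwise. A hot box has $y_b\ge h_0/2$, so there are at most $Cj\ell^{-d}$ hot boxes. Let $V$ consist of $o$ and the boundaries of the hot boxes. Then $|V|\le Cj/\ell$.

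Suppose that $D$ has $n_b\ge1$ sites in each hot box $b$ and $n_0$ sites in the cold boxes altogether. There are at most $e^{Cj/\ell}$ possibilities for these numbers. Every site of $D\cap b$ is joined to $\partial b$ within $D\cap b$, because $D$ is connected and $o$ lies on the boundary of its own box. So in each hot box, $\xi$ satisfies an event of probability $g(s+y_b,n_b)$. By \eqref{eq:rate} and the Cauchy--Schwarz inequality,
\[
-\log g(s+y_b,n_b)\ge n_br-\frac{n_b(s+y_b)^2}{2(\kappa'n_b\ell^{-d}+\tau)}
\ge n_br-\frac{\ell^dy_b^2}{2\kappa'}-\frac{n_bs^2}{2\tau}.
\]

Each of the other $n_0$ sites is joined to $V\cup\cN(V)$ by a path in the cold boxes on which $\xi>u-2h_0$. Explore the clusters of these starting sites one at a time. Their total size is stochastically dominated by a sum of $(\Delta+1)|V|$ independent copies of $|\sC|$ under $\mathbf P_{q_0}$. So this requirement has probability at most $\exp(-\zeta n_0+Cj/\ell)$.

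The requirements involve $\xi$ on disjoint sets, and $\zeta\ge r$. Multiplying the bounds and summing over the counts gives
\[
\P(\mathcal E\mid Y)\le\exp(-jr+\Theta^2/2+Cj/\ell)\qquad\text{on }\{\Theta^2/2\le jr\}.
\]
Split $[0,jr]$ into unit intervals for $\Theta^2/2$ and apply \eqref{eq:borell} to each, and also to the event $\{\Theta^2/2>jr\}$. We obtain $\P(\mathcal E)\le Cj\exp(-jr+Cj/\ell)$. Summing over $\cS$ and using $\log j\le Cj/\ell$ proves \eqref{eq:upper}.

\medskip
\emph{Lower bound.} Let $(h,n)$ attain $r(\kappa,\tau_\omega)$, and put $m=\lceil(k/(\omega n))^{1/d}\rceil$. Since $c\ell^d\le n\le\ell^d$, we have $\ell^5\le m\ell\le CK$. For each vertex $i$ of a maximum clique of $G$, call
\[
4Ls_ie_1+\{0,\ldots,m\ell-1\}^d
\]
a droplet. It is a union of $m^d$ boxes. Let $Q$ be the set of sites within sup-distance $2R$ of a droplet. Then
\begin{equation}\label{eq:vol}
k\le\omega m^dn\le|Q|n\ell^{-d}\le(1+C/\ell)k .
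\end{equation}
Let $\lambda=a\one_Q$ with $a>0$. As $m\ell+4R\le L$, the definition of $H$ and Lemma~\ref{lem:quad} give
\begin{equation}\label{eq:shift}
\Sigma*\lambda=a\Bigl(\kappa+\frac{\tau_\omega|Q|}k\Bigr)\ \text{ on the droplets},
\qquad
\langle\lambda,\Sigma*\lambda\rangle\le a^2|Q|\Bigl(\kappa+\frac{\tau_\omega|Q|}k\Bigr).
\end{equation}
Choose $a$ so that the first quantity equals $h+1/\ell$. By \eqref{eq:vol},
\[
\tfrac12\langle\lambda,\Sigma*\lambda\rangle\le\frac{kh^2}{2(\kappa n\ell^{-d}+\tau_\omega)}+\frac{Ck}\ell .
\]

Let $T$ be the union of the droplets and the segment from $o$ to $4Ls_Ne_1$. The segment passes through a corner of every droplet. It has at most $CN^8K\le Ck/\ell$ sites, because $d\ge2$. Since $\sigma\le C\ell^{-4}$ and $|T|$ is polynomial in $\ell$, the symmetric event $\{|Y|\le1/\ell\text{ on }T\}$ has probability at least $1/2$. The Cameron--Martin formula and symmetry give
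\[
\P\bigl(|Y-\Sigma*\lambda|\le1/\ell\text{ on }T\bigr)\ge\tfrac12\exp\bigl(-\tfrac12\langle\lambda,\Sigma*\lambda\rangle\bigr).
\]
On this event, $Y\ge h$ on the droplets and $Y\ge-1$ on the segment.

Require of $\xi$ that the event defining $g(h,n)$ occur in each of the $\omega m^d$ boxes. Require also that $\xi>\tilde u+1$ on the segment and on the boundaries of these boxes, which form a connected set of at most $Ck/\ell$ sites. By Harris' inequality, this has probability at least $g(h,n)^{\omega m^d}e^{-Ck/\ell}$. Together, the two independent events imply $|C_u(o)|\ge\omega m^dn\ge k$. Using \eqref{eq:vol} and $-\log g(h,n)\le\zeta n$, we conclude that $\log F_k\ge-kr(\kappa,\tau_\omega)-Ck/\ell$. \qed

\subsection*{Proof of Corollary~\ref{cor:Ik}}

Use the field of Section~\ref{sec:encode} with the given $\kappa$; condition \eqref{eq:kappa} is not needed. Put $a=(1+\kappa+\tau_\omega)^{-1}$. For $D\in\cA_k$, Lemma~\ref{lem:quad} gives $\langle\one_D,\Gamma*\one_D\rangle\le k/a$. Every feasible $z$ has $\langle\one_D,z\rangle\ge k$. By the Cauchy--Schwarz inequality, $I_k\ge ak/2$.

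For the reverse bound, construct the droplets, $Q$ and $T$ as above with $n=\ell^d$, and let $\lambda=a\one_Q$. Choose $D\in\cA_k$ inside the connected set $T$. The vector $z\equiv1$ on $D\cup\cN(D)$ is feasible. Write it as $z=\Sigma*\lambda+y$ on that set. By \eqref{eq:vol} and \eqref{eq:shift}, $y=a+O(1/\ell)$ on the droplets, and $y$ is bounded on the remaining $O(k/\ell)$ sites. Hence
\[
2I_k\le(1+\sigma^2)\bigl(\langle\lambda,\Sigma*\lambda\rangle+\|y\|_2^2\bigr)\le a^2k(\kappa+\tau_\omega+1)+Ck/\ell .
\]
Thus $I_k=k/\{2(1+\kappa+\tau_\omega)\}+O(k/\ell)$. The main terms for different values of $\omega$ differ by at least $cNk/\ell$, while $k^{1-\eta}\le k/\ell$. So an approximation determines $\omega$. \qed

\subsection*{Proof of Lemma~\ref{lem:gauss}}

Work on a finite set $V$ containing all sites under consideration. No constant below depends on $V$. Put $v=1+u^2$ and assume $\Delta\sqrt\theta\le1/16$. The matrix norm
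\[
\|K\|_*=\max_s\sum_t|K_{st}|\theta^{-|s-t|/2}
\]
is submultiplicative, and $\|\Gamma_V-I\|_*\le2\Delta\sqrt\theta/v$. By the Neumann series, $\Gamma_V^{-1}=I-K$ with $\|K\|_*\le1/(4v)$. Write $|K|$ for the matrix of absolute values.

\emph{Covariances and moments.} Consider a law on a subset of the coordinates with density proportional to $\exp(-\frac12z^\top(I-K)z+b\cdot z)$ on a product of intervals. Given the other coordinates, $z_s$ has a normal law with variance $1/(1-K_{ss})$ and location $(b_s+\sum_{t\ne s}K_{st}z_t)/(1-K_{ss})$, restricted to an interval. This law increases stochastically with the location. Its mean has derivative at most $1$ in the location, because restricting a normal law to an interval does not increase its variance. It is therefore $1$-Lipschitz in the location for the Wasserstein distance.

We apply Dobrushin's comparison \cite{Dobrushin} to the laws with parameters $b$ and $b+\eps e_t$. A stationary coupling of their heat-bath chains, updated with common uniform variables, has mean distances $a_s=\E|z_s-z_s'|$ satisfying $a\le\eps e_t+|K|a$. Since $\operatorname{Cov}(z_s,z_t)=\partial\E z_s/\partial b_t$, it follows that
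\begin{equation}\label{eq:cov}
|\operatorname{Cov}(z_s,z_t)|\le\sum_{m\ge0}(|K|^m)_{st}.
\end{equation}
From now on, every interval is $\R$, $(u,\infty)$ or $(-\infty,u]$. For $b=0$, the Lipschitz bound gives $|\E z_s|\le|u|+2+\frac13\max_t\E|z_t|$. The variances are at most $2$ by \eqref{eq:cov}. Hence
\begin{equation}\label{eq:second}
\max_s\E z_s^2\le Cv .
\end{equation}

\emph{Changing two constraints.} For a family of intervals $\mathcal I=(I_s)_{s\in V}$, let
\[
G(\mathcal I)=\log\P(X_s\in I_s\text{ for all }s)-\sum_s\log\P(X_s\in I_s).
\]
Fix $x\ne y$. Let $\varrho(a,b)$ be the Gaussian density at $z_x=a$, $z_y=b$, integrated over $z_s\in I_s$ for the other sites. Then
\[
\partial_a\partial_b\log\varrho=K_{xy}+\sum_{s,t\notin\{x,y\}}K_{xs}K_{ty}\operatorname{Cov}(z_s,z_t\mid z_x=a,z_y=b).
\]
By \eqref{eq:cov}, this is bounded in absolute value by $\sum_{m\ge1}(|K|^m)_{xy}\le\theta^{|x-y|/2}/v$.

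The mixed difference of $G$ under the changes $I_x\to I_x'$ and $I_y\to I_y'$ is $\log(\int f_1/\int f_2)$, where
\[
f_1=\varrho(a,b)\varrho(a',b'),\qquad f_2=\varrho(a,b')\varrho(a',b),
\]
and both integrals are over $(a,b,a',b')\in I_x\times I_y\times I_x'\times I_y'$. By Jensen's inequality, it lies between the means of $\log(f_1/f_2)$ under the normalized densities $f_2$ and $f_1$. We have
\[
|\log(f_1/f_2)|\le\theta^{|x-y|/2}|a-a'||b-b'|/v .
\]
So \eqref{eq:second} bounds the mixed difference by $C\theta^{|x-y|/2}$.

\emph{Conclusion.} If all intervals other than $I_x$ equal $\R$, then $G=0$. Imposing the other constraints one at a time shows that a change of $I_x$ always changes $G$ by at most $C\sum_{y\ne x}\theta^{|x-y|/2}\le C\sqrt\theta$. In particular, the probability of $X_x>u$, given any finite pattern of exceedances and nonexceedances elsewhere, is at most $\Psi(u_1)e^{C\sqrt\theta}$. For small $\theta$ this is below $p_c$. Then $E_u$ is dominated by subcritical percolation, and all its clusters are finite.

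Finally, $U(D)$ equals $G$ evaluated at the constraints defining $w(D)$. Adding or removing $x$ affects only the constraints within distance $1$ of $x$. Hence $|\nabla_xU|\le C\sqrt\theta$, which also bounds the mixed differences for $|x-y|\le2$. For $|x-y|\ge3$, the two changes act separately on disjoint sets of constraints, and telescoping gives $|\nabla_x\nabla_yU|\le C\theta^{(|x-y|-2)/2}$. Thus \eqref{eq:local} holds once $C\theta^{1/6}\le\delta$. \qed

\subsection*{Proof of Proposition~\ref{prop:contact}}

We have $q\le\Psi(u_1)<p_c$, so \eqref{eq:decay} holds with uniform constants by monotonicity. Since $p\ge1-p_c$ and $\delta\le1$, adding or removing one site changes $W$ by a bounded factor. The constants $C,c$ below are uniform over all sufficiently small $\delta$.

\emph{Step 1: removing sites.} We claim that
\begin{equation}\label{eq:crude}
Z_{n+i}\le nC^iZ_n,\qquad n\ge1,\ i\ge0 .
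\end{equation}
Let $i\ge1$ and $D\in\cA_{n+i}$. Choose a minimal branch with more than $i$ sites. It has at most $\Delta i+1$ sites. Remove $i$ leaves from it successively, leaving some $D^-\in\cA_n$. Then $W(D)\le C^iW(D^-)$. Moreover, $D$ is the union of $D^-$ and a connected set of at most $\Delta i+1$ sites that meets $D^-$. There are at most $nC^i$ such sets, which proves \eqref{eq:crude}.

\emph{Step 2: contact without overlap is rare.} We can choose $\gamma$ so that, for every finite $B$ and all integers $a,m\ge1$,
\begin{equation}\label{eq:near}
\sum_{A\in\cA_a}W(A)\,\one\{|A\cap B|\le m,\ J(A,B)>2m\}\le a2^{-m}Z_a .
\end{equation}
For each $A$ counted here, there is $r\ge1$ such that more than $m(2\gamma)^{-r}$ sites of $B$ lie at distance exactly $r$ from $A$. Otherwise $J(A,B)\le m+m\sum_{r\ge1}2^{-r}=2m$. Fix $r$. There are at least $(2\gamma)^{-rm}$ ways to select a set $P$ of $m$ such sites. Join each of them to $A$ by a shortest path. This produces $A^+\in\cA_{a+i}$ with $1\le i\le rm$ and $W(A)\le C^{rm}W(A^+)$.

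Given $A^+$, the pair $(A,P)$ is determined by the subset $P$ of $A^+\cap B$ and by the steps of the paths. Since $|A^+\cap B|\le2rm$, there are at most $(4\Delta)^{rm}$ possibilities. By \eqref{eq:crude}, the shapes associated with $r$ have total weight at most $a(C\gamma)^{rm}Z_a$, with $C$ independent of $\gamma$. Choose $\gamma\le1/2$ with $C\gamma\le1/4$ and sum over $r$ to get \eqref{eq:near}.

Summing \eqref{eq:near} over the values $m'\ge m$, and using $e^{1/2}<2$, we obtain
\begin{equation}\label{eq:nearexp}
\sum_{A\in\cA_a}W(A)\,\one\{|A\cap B|\le m\}\,e^{2\alpha J(A,B)}\le Cae^{4\alpha m}Z_a,\qquad 0<\alpha\le1/8 .
\end{equation}

\emph{Step 3: joining two shapes.} Assume $\Delta\delta\le\gamma$. For disjoint $A$ and $B$, telescoping \eqref{eq:local} from $U(\varnothing)=0$ gives
\begin{equation}\label{eq:inter}
|U(A\cup B)-U(A)-U(B)|\le\sum_{x\in A,\,y\in B}\delta^{|x-y|}\le\frac{2\Delta\delta}\gamma J(A,B).
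\end{equation}
Also, $|\cN(A)|+|\cN(B)|-|\cN(A\cup B)|$ is nonnegative and at most a constant times the number of sites of $B$ within distance $2$ of $A$. This proves \eqref{eq:factor}.

The shapes $B\in\cA_b$ whose lexicographically largest site is $o$ have total weight $Z_b/b$. The shapes $A\in\cA_a$ whose smallest site is $o$ have total weight $Z_a/a$. For such a pair, $A$ and $B-e_1$ are disjoint, and their union belongs to $\cA_{a+b}$ and determines the pair. Fix $B$ and apply \eqref{eq:near} with $m=\lceil\log_2(2a^2)\rceil$. The admissible $A$ with $J(A,B-e_1)\le2m$ have weight at least $Z_a/(2a)$. By \eqref{eq:factor},
\begin{equation}\label{eq:join}
Z_aZ_b\le(a+b)^CZ_{a+b}.
\end{equation}
Together with \eqref{eq:crude}, this proves \eqref{eq:super}.

\emph{Step 4: a coupling.} Fix $j\ge2$. Take two independent configurations of law $\mathbf P_q$, with origin clusters $\sC_1$ and $\sC_2$. Grow a cluster $\sC$ by depth-first search, revealing the state of a site when it is first examined. Read states from the first configuration, except between the discovery of $v_j$ and the backtrack from $v_j$. During that period, read the state of $x$ from site $x-v_j$ of the second configuration.

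No variable is read twice, and neither origin is read. So $\sC$ has the law of the origin cluster under $\mathbf P_q$. Write $T$ for its branch at $v_j$. On $\{|\sC|\ge j\}$,
\begin{equation}\label{eq:coupling}
(\sC\setminus T)\cup\{v_j\}\subset\sC_1,\qquad T-v_j\subset\sC_2 .
\end{equation}
We will also use the identity $\mathbf P_q(\sC=D)\,e^{U(D)}=q^{|D|-1}W(D)$.

\emph{Step 5: proof of \eqref{eq:ratio}.} The function $\bar U(D)=U(D)+\delta|D|$ is increasing, with increments at most $2\delta$. For small $\delta$, \eqref{eq:decay} shows that
\[
t_n:=\mathbf E_q\bigl[e^{\bar U(\sC)};\,|\sC|\ge n\bigr]=\sum_{m\ge n}e^{\delta m}q^{m-1}Z_m
\]
is finite.

Suppose that $|\sC|\ge n+i$ with $i\ge1$, and consider the search tree on its first $n+i$ sites. Descend from the root, always to a child with the largest subtree, until the subtree has at most $i$ sites. It then has at least $i/\Delta$ sites. Thus, for some $2\le j\le n+i$, the full branch $T$ at $v_j$ satisfies $|T|\ge i/\Delta$ and $|\sC\setminus T|\ge n$.

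For each fixed $j$, \eqref{eq:coupling} gives $\bar U(\sC)\le\bar U(\sC_1)+2\delta|\sC_2|$. By independence and \eqref{eq:decay},
\[
t_{n+i}\le(n+i)\,t_n\,\mathbf E_q\bigl[e^{2\delta|\sC|};\,|\sC|\ge i/\Delta\bigr]\le Cne^{-ci}t_n .
\]
In particular, at least half of $t_n$ comes from the terms with $m\le n+C\log(2n)$. Applying \eqref{eq:crude} to these terms yields $t_n\le(2n)^Ce^{\delta n}q^{n-1}Z_n$. Since $e^{\delta(n+i)}q^{n+i-1}Z_{n+i}\le t_{n+i}$, we obtain \eqref{eq:ratio}.

\emph{Step 6: proof of \eqref{eq:moment}.} With $c$ from \eqref{eq:ratio}, put $\alpha=\min\{1,c\}/8$. Reduce $\delta$ so that $2\Delta\delta/\gamma\le\alpha$. In the coupling of Step 4, on $\{|\sC|=n\}$, set
\[
A=\sC_2,\qquad B=\sC_1-v_j,\qquad i=|A|+|B|-n .
\]
By \eqref{eq:coupling}, $A\cup B\supset\sC-v_j$ and $o\in A\cap B$. So $1\le|A\cap B|\le i$. Also $J(T,\sC\setminus T)\le J(A,B)$. The sets $A$ and $B$ arise from translates of $T$ and $\sC\setminus T$ by adding $i$ sites in total. Hence \eqref{eq:local} and \eqref{eq:inter} give
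\[
U(\sC)+\alpha J(T,\sC\setminus T)\le U(\sC_1)+U(\sC_2)+\delta i+2\alpha J(A,B).
\]
Exponentiate and take expectations. Sum over the values of $\sC_1$ and over the possible positions $v_j\in\sC_1$, and apply \eqref{eq:nearexp} to the sum over $\sC_2$. This gives
\[
q^{n-1}\sum_{D\in\cA_n}W(D)e^{\alpha J(D_j,D\setminus D_j)}
\le\sum_{i\ge1}\ \sum_{a+b=n+i}q^{n+i-2}\,Cab\,e^{5\alpha i}Z_aZ_b .
\]
By \eqref{eq:join}, the left side of \eqref{eq:moment} is at most
\[
\sum_{i\ge1}(n+i)^Ce^{5\alpha i}q^{i-1}Z_{n+i}.
\]
Apply \eqref{eq:ratio} at size $n+1$, and then \eqref{eq:crude} to $Z_{n+1}$. Since $5\alpha<c$, the sum is at most $n^CZ_n$. \qed

\subsection*{Proof of Proposition~\ref{prop:rec}}

Put $\eps_0=\eps/(4k^3\Lambda^2)$. Fix $g\in\{1,f\}$, a shape $B$ with $\widetilde W(B)>0$, indices $i\le j\le|B|$, and a size $m\ge2$ with $|B|+m-1\le k$. Define a test function on $\cA_m$ by
\[
t(A)=\frac{g(D)\widetilde W(D)}{\Lambda\widetilde W(A)\widetilde W(B)}
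\]
if $(A,B,i)$ is the $j$th split of a shape $D$ with $\widetilde W(D)>0$, and by $t(A)=0$ otherwise. Such a $D$ is unique, and $0\le t\le1$ by hypothesis.

There are at most $4k^3\beta^k$ of these deterministic functions. Apply Hoeffding's inequality at stage $m$, conditionally on the earlier stages, and take a union bound. Except with probability $8k^3\beta^ke^{-2M\eps_0^2}\le\eps$, all the test functions satisfy
\begin{equation}\label{eq:tests}
\Bigl|\sum_{A\in\cA_m}\widetilde W(A)\,(\phi-\psi)(A)\,t(A)\Bigr|\le\eps_0\widehat Z_m .
\end{equation}
Assume this from now on.

For $D\in\cA_n$ and $2\le j\le n$, delete from the search tree the edges leading to $v_2,\ldots,v_j$. Translate each of the resulting $j$ components so that its first site is at the origin. Let $\Pi_j(D)$ be the product of the values of $\phi$ on these components. Then $\Pi_2=\psi$ and $\Pi_n=1$.

Suppose that $j<n$ and that $(A,B,i)$ is the $j$th split of $D$. The component containing $v_i$ is $v_i+A$, and the next deleted edge is its first edge. Since the search trees of $A$ and $B$ are restrictions,
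\begin{equation}\label{eq:hybrid}
\Pi_j(D)=\Pi_j(B)\,\phi(A),\qquad \Pi_{j+1}(D)=\Pi_j(B)\,\psi(A).
\end{equation}

Set $H_{n,j}(g)=\sum_{\cA_n}\widetilde Wg\,\Pi_j$. We prove by induction on $n\le k$ that
\begin{equation}\label{eq:ind}
|H_{n,j}(g)-H_{n,n}(g)|\le\eps\widetilde Z_n,\qquad 2\le j\le n,\quad g\in\{1,f\}.
\end{equation}
This is trivial for $n=2$. For smaller sizes $b<n$, the induction hypothesis gives $H_{b,j}(1)\le2\widetilde Z_b$, and in particular $\widehat Z_b\le2\widetilde Z_b$.

Let $2\le j<n$. Group the shapes in $\cA_n$ according to $B$, $i$ and $m=|A|$. Both $m$ and $|B|=n-m+1$ are less than $n$. By \eqref{eq:tests} and \eqref{eq:hybrid},
\[
|H_{n,j}(g)-H_{n,j+1}(g)|
\le\sum_{m=2}^{n-j+1}j\Lambda\eps_0\,\widehat Z_m\,H_{n-m+1,j}(1)
\le4k^2\Lambda^2\eps_0\widetilde Z_n .
\]
Summing over $j$ proves \eqref{eq:ind}. The case $n=k$, $j=2$, $g=f$ is the assertion. \qed

\end{document}
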